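\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Yy}{\mathcal{Y}}
\newcommand{\tO}{\tilde O}
\newcommand{\tOm}{\tilde\Omega}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\Hline}{\noalign{\hrule height 1.2pt}}

\begin{document}

\title{Triangle Listing by Neighbors in CONGEST Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
All the triangles of an $n$-node CONGEST network can be listed in $\tO(n^{1/3})$ rounds, but Izumi and Le Gall showed that $\Omega(n/\log n)$ rounds are needed if every node has to report its own triangles. We ask what happens when nodes may leave this task to their neighbors. Call a listing \emph{$k$-adjacent} if, for every triangle and every $k$ of its vertices, the triangle is reported by some node whose closed neighborhood contains these $k$ vertices. We show that the randomized round complexity of this problem is, up to polylogarithmic factors, $n^{1/3}$ for $k=1$, $n^{1/2}$ for $k=2$, and $n$ for $k=3$. In particular, the triangles through every node can be reported within distance one of that node at essentially no extra cost. This fails for larger cliques: for every fixed $p\ge 4$, $1$-adjacent listing of $p$-cliques in the CONGEST model is polynomially harder than unrestricted listing. For $p=4$ it requires $\tOm(n^{19/37})$ rounds, whereas unrestricted listing takes $\tilde\Theta(n^{1/2})$ rounds.
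\end{abstract}

%==============================================
\section{Introduction}
%==============================================
\paragraph{Background.}
In the triangle listing problem, each triangle of a network must be reported by at least one node. The problem is trivial when messages are unbounded. It becomes interesting in the CONGEST model, where a link carries $O(\log n)$ bits per round. Izumi and Le Gall~\cite{IL17} gave the first sublinear algorithm, with round complexity $O(n^{3/4}\log n)$. Expander decompositions then led to $\tO(n^{1/2})$ rounds~\cite{CPZ19} and to $\tO(n^{1/3})$ rounds~\cite{CS19}, a bound that is now also known deterministically~\cite{CHS24}. This matches the $\tOm(n^{1/3})$ lower bound of~\cite{IL17,PRS18}. More generally, listing the copies of the clique $K_p$ takes $\tilde\Theta(n^{1-2/p})$ rounds~\cite{FGKO18,CCLL21}.

\paragraph{Who reports a triangle?}
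Izumi and Le Gall also considered \emph{local} listing, in which every node outputs the triangles that contain it, and proved that it needs $\Omega(n/\log n)$ rounds. They concluded that a fast algorithm must let outsiders report triangles. In their own algorithm these outsiders are very close: every triangle is reported by one of its vertices or by a common neighbor of two of them. The faster algorithms gave up this feature. They hand a triangle to whichever node of a large cluster is in charge of it, and only guarantee that this node is at polylogarithmic distance.

Was it necessary to give it up? How close to a triangle can its reporters be, and at what price? We make the question precise as follows. A node \emph{sees} a set $S$ of nodes if its closed neighborhood contains $S$. A listing is \emph{$k$-adjacent} if for every triangle $t$ and every set $S$ of $k$ vertices of $t$, some node that sees $S$ reports $t$. The case $k=0$ is ordinary listing. For $k=1$, the triangles through each node are held by that node and its neighbors. For $k=2$, the triangles on each edge are held by its endpoints and their common neighbors. Local listing is $3$-adjacent. The definition extends to larger cliques. To our knowledge these problems have not been studied, and no bound of the form $O(n^{1-\varepsilon})$ has been stated for any $k\ge1$.

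\begin{table}[tb]
\centering
\setlength{\extrarowheight}{2.5pt}
\begin{tabular}{cccc}
\Hline
Paper & Rounds & Clique & Condition on the reporters\\ \Hline
Izumi and Le Gall~\cite{IL17} & $O(n^{3/4}\log n)$ & $K_3$ & one edge of each triangle is seen\\
Chang and Saranurak~\cite{CS19} & $\tO(n^{1/3})$ & $K_3$ & none\\
Theorem~\ref{th:one} & $\tO(n^{1/3})$ & $K_3$ & $1$-adjacent\\
Theorem~\ref{th:two} & $\tO(n^{1/2})$ & $K_3$ & $2$-adjacent\\
Folklore & $O(n/\log n)$ & $K_3$ & local\\ \Hline
\cite{IL17,PRS18} & $\tOm(n^{1/3})$ & $K_3$ & none\\
Izumi and Le Gall~\cite{IL17} & $\Omega(n/\log n)$ & $K_3$ & local\\
Theorem~\ref{th:LB} & $\Omega(n^{1/2}/\log n)$ & $K_3$ & $2$-adjacent\\
Theorem~\ref{th:LB} & $\Omega(n/\log n)$ & $K_3$ & $3$-adjacent\\ \Hline
\cite{FGKO18,CCLL21} & $\tilde\Theta(n^{1/2})$ & $K_4$ & none\\
Theorem~\ref{th:cliques} & $\tOm(n^{19/37})$ & $K_4$ & $1$-adjacent\\ \Hline
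\end{tabular}
\caption{Earlier and new bounds for listing in $n$-node CONGEST networks.}
\label{table}
\end{table}

\paragraph{Technical contribution.}
We determine the randomized complexity of $k$-adjacent triangle listing up to polylogarithmic factors (see Table~\ref{table}). It is
\[
\tilde\Theta\big(n^{1/(4-k)}\big)\qquad\text{for } k=1,2,3.
\]
Thus the whole gap between local and unrestricted listing disappears as soon as a node may be helped by its neighbors, while the same relaxation for edges gives a new, intermediate exponent. The main work is in the two algorithms, for $k=1$ and $k=2$. The lower bound for $k=2$ comes from a projective plane, and the one for $k=3$ is a small variant of the bound of~\cite{IL17} for local listing. Both hold even in the CONGEST clique model.

The algorithms cannot simply list the triangles and then move them, since there can be $\Theta(n)$ triangles per link. The reporters have to receive edges and assemble the triangles themselves. The difficulty is that the sets of eligible reporters are dictated by the input, and can be small and overlap in arbitrary ways. For $k=2$ we put a weight on each link that measures how many edges compete for it. Links of large weight are poor channels to a reporter, but a node has few of them, so it can advertise them widely. These two effects cancel exactly. For $k=1$ we split the problem into a part of degree $\tO(n^{2/3})$, which the same method handles in $\tO(n^{1/3})$ rounds, and a part in which every node has enough neighbors to share its triangles among them.

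One might expect $1$-adjacency to be free for all cliques. We show that the triangle is the only clique $K_p$, $p\ge3$, for which this holds in the CONGEST model. For every fixed $p\ge4$, $1$-adjacent $K_p$ listing requires $\tOm(n^{(1-2/p)(1+\alpha)})$ rounds, where $\alpha>0$ is an explicit constant that depends on $p$. We do not claim that this exponent is optimal.

The guarantee of the algorithm of~\cite{IL17}, that \emph{one} edge of each triangle is seen by a reporter, is weaker than $2$-adjacency. Our second algorithm improves the exponent for this guarantee from $3/4$ to $1/2$. We leave open whether $1/2$ is optimal for it. We do show (Proposition~\ref{prop:wheel}) that a smaller exponent would give a polynomial improvement on an open problem in extremal graph theory.

\paragraph{Other related works.}
Huang et al.~\cite{HPZZ20} studied listing by the vertices of the triangles in graphs of maximum degree $\Delta$, and gave an algorithm with $O(\Delta/\log n+\log\log\Delta)$ rounds. Censor-Hillel~\cite{CH22} surveys distributed subgraph finding.

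Several of our tools are borrowed. We use expander decomposition~\cite{CS19} and expander routing~\cite{GKS17,CS19,CHS24} as black boxes. Lemma~\ref{lem:cover} repackages the recursion of~\cite{CPZ19}. Proposition~\ref{prop:query} is a routine extension of the partitioning algorithm of Dolev et al.~\cite{DLP12} in its randomized form~\cite{PRS18,CPZ19}, and Proposition~\ref{prop:dense} also builds on that partitioning. The idea of letting common neighbors of an edge choose by hash functions what they receive is from~\cite{IL17}; we combine it with coordinated weighted sampling, a classical technique~\cite{BEJ72}. Lemma~\ref{lem:host} is a counting form of the information-theoretic argument of~\cite{IL17,PRS18}.

%==============================================
\section{Preliminaries}\label{sec:prelim}
%==============================================
This section fixes the notation, defines the problems and collects the known results that we use.

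\paragraph{Graph-theoretic notations.}
Graphs are simple and undirected, and need not be connected. For a node $v$ of $G=(V,E)$ we write $\Nn(v)$ for its set of neighbors. The node $v$ \emph{sees} $S\subseteq V$ if $S\subseteq\Nn(v)\cup\{v\}$. For a family $T$ of sets of nodes, $\Pp(T)$ is the set of pairs contained in at least one member of $T$. The \emph{volume} of a set of nodes is the sum of their degrees. A graph has \emph{conductance} at least $\phi$ if, for every set $S$ with at most half of the total volume, the number of edges leaving $S$ is at least $\phi$ times the volume of $S$. We write $[s]=\{1,\dots,s\}$.

\paragraph{Communication model.}
The network is a graph $G$ on $V=\{0,\dots,n-1\}$. A node starts with the value of $n$, the list of its neighbors and private random bits. In each round of the CONGEST model it can send a \emph{word} of $O(\log n)$ bits to each neighbor. In the CONGEST clique model, used only for lower bounds, it can send a word to every other node. The notations $\tO$, $\tOm$ and $\tilde\Theta$ hide factors polylogarithmic in $n$. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-C}$, for a constant $C$ that can be taken as large as we wish.

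\paragraph{Adjacent listing.}
The problems are defined as follows.
\begin{definition}
Let $p\ge3$ and $0\le k\le p$. In $k$-adjacent $K_p$ listing, each node $v$ outputs a set $T_v$ of $p$-cliques of $G$. For every $p$-clique $t$ of $G$ and every $S\subseteq t$ with $|S|=k$, there must be a node $v$ that sees $S$ and has $t\in T_v$.
\end{definition}
Different sets $S$ may be served by different nodes. A vertex of $t$ sees every subset of $t$. All these problems are solved in $O(n/\log n)$ rounds if each node sends its row of the adjacency matrix to its neighbors.

\paragraph{Probabilistic tools.}
We use the Chernoff bound in the following form, together with union bounds over polynomially many events.
\begin{fact}\label{fact:chernoff}
A sum of independent random variables with values in $[0,b]$ and total expectation at most $\mu$ is $O(\mu+b\log n)$ w.h.p.
\end{fact}
We also use pairwise independent hash functions from $V$ to a set whose size is a power of two between $n$ and $\mathrm{poly}(n)$. A random affine map over the field of that size is such a function, and its description has $O(\log n)$ bits.

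\paragraph{Expanders.}
By an \emph{expander} we mean a connected graph with at least $2$ and at most $n$ nodes whose conductance is at least $1/\mathrm{polylog}(n)$.

\begin{fact}[{\cite[Theorem~1]{CS19}}]\label{fact:decomp}
In $\tO(n^{1/3})$ rounds one can w.h.p.\ partition the nodes of a network into clusters such that each cluster induces a subgraph of conductance at least $\phi=1/\mathrm{polylog}(n)$, and at most one sixth of the edges join different clusters.
\end{fact}

A \emph{routing task} is a collection of words, each held by a source that knows the identifier of its destination. The task has \emph{load} $L$ if each node $v$ is the source and the destination of at most $L\deg(v)$ words.

\begin{fact}[\cite{GKS17,CS19,CHS24}]\label{fact:route}
In an expander, a routing task of load $L\ge1$ can be completed w.h.p.\ in $\tO(n^{1/3}+L)$ rounds.
\end{fact}

The statement in \cite[Theorem~1.1]{CHS24} is that, for any constant $\gamma>0$, tasks of load $1$ take $\tO(1)$ rounds each after $\tO(n^\gamma)$ rounds of preprocessing. To obtain the form above, split the words at random into $\lceil L\rceil$ batches. Each batch has load $O(\log n)$ w.h.p. This becomes load $1$ if every node $v$ simulates $O(\deg(v)\log n)$ pendant nodes, which lowers the conductance by a factor $O(\log n)$ only.

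An expander has diameter $\tO(1)$. Using a breadth-first search tree, its nodes can compute a sum or a maximum in $\tO(1)$ rounds, and broadcast $b$ words in $\tO(b)$ rounds. Given a partition of the nodes into $O(\log n)$ classes, they can also \emph{renumber} themselves in $\tO(1)$ rounds so that each class is an interval known to everybody (as in~\cite{CPZ19}). The new numbers can serve as the identifiers in Fact~\ref{fact:route}.

The next lemma reduces our problems to expanders.

\begin{lemma}\label{lem:cover}
In $\tO(n^{1/3})$ rounds one can w.h.p.\ compute a family of subgraphs of $G$, each an expander, such that every triangle of $G$ lies in one of them and every edge lies in $O(\log n)$ of them.
\end{lemma}
\begin{proof}
Start with $E'=E$ and repeat the following stage. Apply Fact~\ref{fact:decomp} to $G'=(V,E')$. Call a node \emph{inner} if at least half of its edges in $G'$ stay inside its cluster. For each cluster $C$ that contains an edge, add to the family the graph $H_C$ formed by the edges of $G'[C]$ and all the edges of $G'$ at inner nodes of $C$. Then delete from $E'$ every edge that joins two inner nodes of the same cluster.

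At most $|E'|/6$ edges join different clusters. A node that is not inner has fewer edges inside its cluster than outside, so at most $2|E'|/6$ edges inside clusters survive. Hence $|E'|$ is at least halved, and $O(\log n)$ stages suffice. In each stage an edge enters at most two graphs $H_C$. For a triangle $t$, consider the first stage that deletes one of its edges. The endpoints of this edge are inner nodes of a cluster $C$, and every edge of $t$ meets one of them. Thus $t$ lies in $H_C$.

It remains to bound the conductance of $H_C$. Consider a cut of $H_C$ with $\partial$ edges, and let $S$ be a side for which $S\cap C$ has at most half of the volume of $G'[C]$. The volume of $S\cap C$ is at most $\partial/\phi$ in $G'[C]$, and so at most $2\partial/\phi$ in $H_C$. Every edge of $H_C$ at a node of $S\setminus C$ either crosses the cut or ends in $S\cap C$. The volume of $S$ in $H_C$ is therefore at most $\partial+4\partial/\phi\le5\partial/\phi$. Hence $H_C$ has conductance at least $\phi/5$.
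\end{proof}

%==============================================
\section{Upper Bounds}\label{sec:UB}
%==============================================
Our two algorithmic results are the following.

\begin{theorem}\label{th:one}
In the CONGEST model, $1$-adjacent triangle listing can be solved w.h.p.\ in $\tO(n^{1/3})$ rounds.
\end{theorem}

\begin{theorem}\label{th:two}
In the CONGEST model, $2$-adjacent triangle listing can be solved w.h.p.\ in $\tO(n^{1/3}+\Delta^{1/2})$ rounds, where $\Delta$ is the maximum degree. In particular, $\tO(n^{1/2})$ rounds suffice.
\end{theorem}

All the subgraphs given by Lemma~\ref{lem:cover} can run an algorithm at the same time, with a slowdown of $O(\log n)$. A node that sees a set in a subgraph also sees it in the network. It is therefore enough to prove both theorems for expanders. \emph{In the rest of this section $G=(V,E)$ is an expander with $\nu\le n$ nodes and $m$ edges, and $c=\lceil\nu^{1/3}\rceil$.} We call a node \emph{small} if its degree is less than $c$.

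The theorems are derived from three propositions. The first one lets every edge compute sums over its triangles, and sample from them, without learning them all. Suppose that each edge carries a \emph{label} of $\tO(1)$ bits, known to its endpoints. A function $f$ on the ordered triangles $(x,y,z)$ of $G$ is \emph{explicit} if any node can evaluate $f(x,y,z)$ from $x,y,z$ and the labels of the three edges. Sums over $z$ range over $\Nn(x)\cap\Nn(y)$.

\begin{proposition}\label{prop:query}
Let $f$ be explicit. The following tasks can be completed w.h.p.
\begin{itemize}
\item[(a)] If $f$ has integer values of $O(\log n)$ bits, then in $\tO(n^{1/3})$ rounds the endpoints of every ordered edge $(x,y)$ learn $\sum_z f(x,y,z)$.
\item[(b)] Let $L\ge n^{1/3}$, and suppose that $f$ has values in $[0,1]$ and that $\sum_z f(x,y,z)\le L$ for every ordered edge $(x,y)$. Then in $\tO(L)$ rounds each ordered triangle $(x,y,z)$ is marked independently with probability $f(x,y,z)$, and is made known to $x$ and $y$ if it is marked.
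\end{itemize}
\end{proposition}

The second proposition handles a set of edges of bounded degree. It makes no assumption on the degrees in $G$.

\begin{proposition}\label{prop:sparse}
Let $F\subseteq E$ have at most $D$ edges at each node, and let each node know its edges in $F$. There is an $\tO(n^{1/3}+D^{1/2})$-round algorithm $\Aa_1(F)$ such that w.h.p., for every $e\in F$, every triangle containing $e$ is output by a node that sees $e$.
\end{proposition}

The third proposition handles nodes that are adjacent to a $1/c$ fraction of a set of nodes of similar degrees.

\begin{proposition}\label{prop:dense}
Let $Y,Z\subseteq V$, where each node knows whether it is in $Y$ and whether it is in $Z$. Suppose that $Y\neq\emptyset$ and that all the degrees of nodes of $Y$ lie in $[d,2d)$ for some $d\ge c$. Let
\[
X=\big\{x\in V \;:\; |\Nn(x)\cap Y|\ge |Y|/c \text{ and } |\Nn(x)\cap Y|\ge|\Nn(x)\cap Z|\big\}.
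\]
There is an $\tO(n^{1/3})$-round algorithm $\Aa_2(Y,Z)$ such that w.h.p., for every ordered triangle $(x,y,z)\in X\times Y\times Z$, some neighbor of $x$ outputs $\{x,y,z\}$.
\end{proposition}

The propositions are proved in Subsections~\ref{sub:query}--\ref{sub:dense}. We first deduce the theorems.

\begin{proof}[Proof of Theorem~\ref{th:one}]
Every small node sends its list of neighbors to its neighbors. This takes at most $c$ rounds, after which each triangle with a small vertex is output by one of its own vertices.

Partition the other nodes into $O(\log n)$ classes, according to the interval $[2^jc,2^{j+1}c)$ that contains their degree. Say that a node $x$ is \emph{sparse} for a set $Y$ if $|\Nn(x)\cap Y|<|Y|/c$. For each class $Y_0$ define a chain $Y_0\supseteq Y_1\supseteq\cdots$ by
\[
Y_{i+1}=\{y\in Y_i \;:\; \text{more than $2c^2$ neighbors of $y$ are sparse for $Y_i$}\}.
\]
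There are at most $\nu|Y_i|/c\le c^2|Y_i|$ ordered edges $(x,y)$ with $y\in Y_i$ and $x$ sparse for $Y_i$. Hence $|Y_{i+1}|\le|Y_i|/2$. The family $\Yy$ of all the nonempty sets in all the chains thus has $O(\log^2n)$ members, and it can be computed in $\tO(1)$ rounds.

For a node $y$ that is not small, let $Y(y)$ be the last set of its chain that contains it. Let $F$ be the set of edges $\{x,y\}$ such that $y$ is not small and $x$ is sparse for $Y(y)$. A node plays the role of $y$ in at most $2c^2$ of these edges, because it does not belong to the next set of its chain. It plays the role of $x$ in at most $|\Yy|c^2$ of them. So $F$ has maximum degree $\tO(n^{2/3})$.

We run $\Aa_1(F)$, and then $\Aa_2(Y,Z)$ for all $(Y,Z)\in\Yy\times\Yy$. This takes $\tO(n^{1/3})$ rounds. Consider a triangle $\{x,y,z\}$ with no small vertex. We must show that it is output by a node that sees $x$. If $\{x,y\}$ or $\{x,z\}$ is in $F$, this follows from Proposition~\ref{prop:sparse}. Otherwise $x$ is sparse neither for $Y(y)$ nor for $Y(z)$. After exchanging $y$ and $z$ if necessary, we have $|\Nn(x)\cap Y(y)|\ge|\Nn(x)\cap Y(z)|$, and Proposition~\ref{prop:dense} applies with $Y=Y(y)$ and $Z=Y(z)$.
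\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Compute the maximum degree and run $\Aa_1(E)$.
\end{proof}

%==============================================
\subsection{Summing and sampling over triangles: Proof of Proposition~\ref{prop:query}}\label{sub:query}
%==============================================
We first give each ordered triangle a unique \emph{owner}, which knows the triangle and its three labels. Owners may be far from their triangles.

Each small node sends its labeled edges to all its neighbors, in $\tO(c)$ rounds. An ordered triangle $(x,y,z)$ with a small vertex is owned by $y$ if $x$ is small, and by $x$ otherwise.

Let $U$ be the set of nodes that are not small, so that $|U|\le2m/c$. Each node of $U$ picks a uniform color in $[c]$ and tells its neighbors. Let $U_i$ be the set of nodes of color $i$, and put $g(v)=1+|\Nn(v)\cap U|/c$. By Fact~\ref{fact:chernoff}, each $v\in U$ has $\tO(g(v))$ neighbors in each $U_j$. The numbers $g(v)$, for $v\in U$, add up to at most $4m/c$. Each of them is at most $1+2m/c^2$, which is $O(m/c^2)$ since $m\ge\nu-1$. By Fact~\ref{fact:chernoff} again, their sum over each $U_i$ is $\tO(m/c^2)$. So w.h.p.\ there are $\tO(m/c^2)$ edges between $U_i$ and $U_j$, for all $i,j\in[c]$.

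Let $\hat d(v)$ be $\deg(v)$ rounded down to a power of two. After a renumbering, every node knows the function $\hat d$. The quotas $\lfloor2c^3\hat d(v)/m\rfloor$ add up to at least $2c^3-\nu\ge c^3$. All the nodes can thus compute the same assignment of the triples of $[c]^3$ to the nodes, in which nobody exceeds its quota. The node that gets $(i,j,l)$ owns the ordered triangles in $U_i\times U_j\times U_l$. It is sent the labeled edges between $U_i$ and $U_j$, between $U_j$ and $U_l$, and between $U_i$ and $U_l$. Each edge is sent $O(c)$ times. A node $v$ receives $O(c^3\deg(v)/m)\cdot\tO(m/c^2)=\tO(c\deg(v))$ words. By Fact~\ref{fact:route} this takes $\tO(n^{1/3})$ rounds.

For (a), the node in charge of $(i,j,l)$ computes, for every ordered edge $(x,y)\in U_i\times U_j$, the part of the sum with $z\in U_l$, and sends it to $x$. The load is again $\tO(c)$. Then $x$ and $y$ add the terms that they own and exchange their totals.

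For (b), each owner draws the marks of its triangles. The marks are independent of the colors. So w.h.p.\ every ordered edge $(x,y)$ has $\tO(L)$ marked triangles $(x,y,z)$, and for each $l$ only $\tO(L/c)$ of them have $z\in U_l$. The nodes in charge of triples send each marked triangle $(x,y,z)$ to $x$. They send $\tO(L/c)$ words for each edge that they received, and $x$ receives $\tO(L\deg(x))$ words, so the load is $\tO(L)$. Finally $x$ and $y$ exchange the marked triangles $(x,y,z)$ that they own or have received, in $\tO(L)$ rounds. \qed

%==============================================
\subsection{Listing by common neighbors: Proof of Proposition~\ref{prop:sparse}}\label{sub:sparse}
%==============================================
Let $L$ be the least power of two that is at least $n^{1/3}+D^{1/2}$, and let $\hat n$ be the least power of two that is at least $n$.

\paragraph{Key definition and outline of our approach.}
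For each edge $e\in F$ we maintain a set $B(e)$ of common neighbors of its endpoints, namely those $z$ for which the triangle $e\cup\{z\}$ is still pending. Edges with $B(e)=\emptyset$ are ignored. Let $b(e)$ be $|B(e)|$ rounded up to a power of two. The \emph{weight} of an ordered edge $(x,v)$ is
\[
w(x,v)=\sum_{e\in F\,:\;x\in e,\ v\in B(e)}\frac1{b(e)}.
\]
It is a multiple of $1/\hat n$. Each edge of $F$ at $x$ distributes a total weight of at most $1$, so
\begin{equation}\label{eq:weight}
\sum_{v\in\Nn(x)}w(x,v)\le D\le L^2\qquad\text{for every node } x.
\end{equation}
For $e=\{x,y\}$ and $v\in B(e)$, put $w_e(v)=\min\{w(x,v),w(y,v)\}$. Let $\theta(e)$ be the $\lceil|B(e)|/2\rceil$-th smallest of the numbers $w_e(v)$, $v\in B(e)$, counted with multiplicity.

To report the triangle $e\cup\{z\}$, a node $v\in B(e)$ has to learn the edge $e$ and the two edges at $z$. With about $L$ words per link, we can afford to tell $v$ about $e$ with probability about $L/(b(e)w_e(v))$. By~\eqref{eq:weight}, we can also afford to tell it about the edges at $z$ with probability about $w_e(z)/L$. If $w_e(v)\le w_e(z)$, the product of these two quantities is at least $1/b(e)$. So the lighter half of $B(e)$ can report the triangles of the heavier half. We then remove the heavier half and recompute the weights.

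\paragraph{Full description and analysis of Algorithm $\Aa_1$.}
The algorithm is given in Figure~\ref{fig:sparse}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{15cm}
\begin{itemize}
\item[1.] For every $e=\{x,y\}\in F$, set $B(e)\gets\Nn(x)\cap\Nn(y)$.
\item[2.] Perform $\lceil\log_2n\rceil$ phases, each consisting of the following steps.
\begin{itemize}
\item[2.1] Compute the values $b(e)$, $w(x,v)$ and $\theta(e)$.
\item[2.2] Perform $\Theta(\log n)$ independent trials:
\begin{itemize}
\item[(i)] For each $e\in F$, each endpoint $x$ of $e$ and each $v\in B(e)$, independently with probability $\min\{1,L/(b(e)w(x,v))\}$, node $v$ is told that $e$ is an edge.
\item[(ii)] Each node $v$ draws a pairwise independent hash function $h_v$ from $V$ to $\{1/\hat n,2/\hat n,\dots,L\}$ and sends it to its neighbors. Each neighbor $x$ computes
\[
S(x,v)=\{z\in\Nn(x) : h_v(z)\le w(x,z)\}
\]
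and sends this set to $v$ if it has at most $4L$ elements.
\item[(iii)] Each node outputs the triangles whose three edges it knows.
\end{itemize}
\item[2.3] For every $e\in F$, set $B(e)\gets\{z\in B(e) : w_e(z)<\theta(e)\}$.
\end{itemize}
\end{itemize}
\end{minipage}}
\caption{Algorithm $\Aa_1(F)$. The sets $B(e)$ are only represented implicitly, by edge labels.}
\label{fig:sparse}
\end{figure}

We first explain how it is implemented. No node stores the sets $B(e)$. The label of an edge $\{x,y\}$ records whether the edge is in $F$, together with the values of $w(x,y)$, $w(y,x)$, $b(\{x,y\})$ and $\theta(\{x,y\})$ computed in all the phases so far. This takes $O(\log^2n)$ bits, and whether $z\in B(e)$ can be decided from the three labels of the triangle $e\cup\{z\}$. Steps~1 and~2.3 thus need no communication.

In Step~2.1, one application of Proposition~\ref{prop:query}(a) gives all the sizes $|B(e)|$, and a second one gives all the integers $\hat n\,w(x,v)$. The thresholds $\theta(e)$ are found by simultaneous binary searches, with $O(\log n)$ further applications; each edge adds its current guess to its label. Step~2.2(i) is an application of Proposition~\ref{prop:query}(b), in which $f(x,v,y)$ is the stated probability if $e=\{x,y\}\in F$ and $v\in B(e)$, and is $0$ otherwise. The definition of $w(x,v)$ gives $\sum_yf(x,v,y)\le L$, as required. Step~2.2(ii) takes $O(L)$ rounds. The total is $\tO(L)$ rounds.

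We now turn to correctness. Step~2.3 keeps fewer than half of the elements of a nonempty set $B(e)$, so all these sets are empty at the end. It therefore suffices to prove the following lemma. The $\Theta(\log n)$ trials and a union bound then give Proposition~\ref{prop:sparse}.

\begin{lemma}
Let $e=\{x,y\}\in F$, and consider the phase at the end of which a node $z$ is removed from $B(e)$. In each trial of this phase, with probability at least $1-\exp(-1/8)$, the triangle $\{x,y,z\}$ is output by a node that sees $e$.
\end{lemma}
\begin{proof}
Put $\omega=w_e(z)$, so that $\omega\ge\theta(e)$. Let $v$ be any neighbor of $x$, and condition on the value of $h_v(z)$. By pairwise independence and~\eqref{eq:weight}, the expected size of $S(x,v)\setminus\{z\}$ is at most $L$. By Markov's inequality, $S(x,v)$ is withheld with conditional probability at most $1/4$. The same holds with $y$ in place of $x$. We distinguish three cases.

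If $\omega\le L/b(e)$, then $z$ is certainly told about $e$, and it outputs the triangle.

If $\omega\ge L$, then $z$ certainly belongs to $S(x,y)$. With probability at least $3/4$, node $y$ receives this set and outputs the triangle.

Suppose finally that $L/b(e)<\omega<L$. At least $|B(e)|/2\ge b(e)/4$ nodes $v\in B(e)$ satisfy $w_e(v)\le\theta(e)\le\omega$. Each such $v$ is told about $e$ with probability at least $L/(b(e)\omega)$. Independently of this, the event $h_v(z)\le\omega$ has probability $\omega/L$. It puts $z$ in both $S(x,v)$ and $S(y,v)$, and conditioned on it both sets are sent with probability at least $1/2$. So $v$ learns the three edges of the triangle with probability at least
\[
\frac{L}{b(e)\,\omega}\cdot\frac{\omega}{2L}=\frac1{2b(e)}.
\]
These events are independent for different nodes $v$, and all these nodes see $e$. The probability that they all fail is at most $(1-1/(2b(e)))^{b(e)/4}\le\exp(-1/8)$.
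\end{proof}

%==============================================
\subsection{Listing by many neighbors: Proof of Proposition~\ref{prop:dense}}\label{sub:dense}
%==============================================
Each node of $Y$ will store the edges between two color classes. The number of colors is chosen so that the neighbors of any $x\in X$ cover a constant fraction of the pairs of colors. Node $x$ then sends the matching parts of its own neighborhood to a few of these neighbors.

Write $a(x)=|\Nn(x)\cap Y|$ and $s=\big\lceil\sqrt{|Y|/c}\,\big\rceil$. Since $1\le|Y|\le c^3$, we have
\begin{equation}\label{eq:s}
|Y|\le cs^2,\qquad s\le c\le d,\qquad s^2\le4a(x)\quad\text{for all }x\in X.
\end{equation}
Renumber the nodes so that $Y$ is an interval, and cut this interval into at most $c$ \emph{blocks} of at most $s^2$ nodes each. Fix a bijection between the residues modulo $s^2$ and the pairs in $[s]^2$. Algorithm $\Aa_2(Y,Z)$ consists of $\Theta(\log n)$ independent executions of the trial in Figure~\ref{fig:dense}.

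\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{15cm}
\begin{itemize}
\item[1.] Each node $u$ picks a uniform color $\chi(u)\in[s]$ and tells its neighbors.
\item[2.] One node draws an independent uniform shift modulo $s^2$ for each block, and broadcasts the shifts. The \emph{type} of a node of $Y$ is its position in its block plus the shift of the block, read as a pair in $[s]^2$.
\item[3.] Each $y\in Y$ routes each of its edges $\{y,z\}$ to all the nodes of type $(\chi(y),\chi(z))$.
\item[4.] Each $x\in X$ \emph{selects} each $v\in\Nn(x)\cap Y$ independently with probability $s^2/(4a(x))$. To a selected node of type $(i,j)$, it routes the list of its edges to nodes of $Y$ of color $i$ and to nodes of $Z$ of color $j$.
\item[5.] Each node outputs the triangles whose three edges it knows.
\end{itemize}
\end{minipage}}
\caption{One trial of Algorithm $\Aa_2(Y,Z)$. Steps 3 and 4 use Fact~\ref{fact:route}.}
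\label{fig:dense}
\end{figure}

Let $(x,y,z)\in X\times Y\times Z$ be a triangle, and fix the colors. The triangle is output by any node of type $(\chi(y),\chi(z))$ that $x$ selects, and such a node is a neighbor of $x$. The nodes of a block have distinct types, and each of these types is uniformly distributed. A block that contains $a'$ neighbors of $x$ therefore provides such a node with probability
\[
\frac{a'}{s^2}\cdot\frac{s^2}{4a(x)}=\frac{a'}{4a(x)}.
\]
The blocks are independent and these probabilities add up to $1/4$. So a trial succeeds with probability at least $1-\exp(-1/4)$, and w.h.p.\ every such triangle is handled in some trial.

Steps~1 and~2 take $\tO(c)$ rounds. It remains to show that Steps~3 and~4 have load $\tO(c)$ w.h.p. We use Fact~\ref{fact:chernoff} and~\eqref{eq:s} throughout.

In Step~3, at most $c$ nodes have any given type, so $y$ sends at most $c\deg(y)$ words. There are $\tO(cs)$ nodes of $Y$ of any given color, and each of them has $\tO(d/s)$ neighbors of any given color. So a node $v\in Y$ receives $\tO(cd)=\tO(c\deg(v))$ words.

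In Step~4, every list sent by $x$ has length $\tO(a(x)/s)$, because $|\Nn(x)\cap Z|\le a(x)$ and $s\le 4a(x)$. Node $x$ selects $\tO(s^2)$ nodes, so it sends $\tO(s\,a(x))=\tO(c\deg(x))$ words. Now fix $v\in Y$, and consider the sum of $a(x)/s$ over the neighbors $x$ that select $v$. Its terms are independent and its expectation is at most $s\deg(v)/4$. Each term is at most $|Y|/s\le cs\le c\deg(v)$. So this sum, and hence the number of words that $v$ receives, is $\tO(c\deg(v))$. \qed

%==============================================
\section{Lower Bounds}\label{sec:LB}
%==============================================
The bounds of this section apply to randomized algorithms whose output is correct with probability at least $2/3$ on every input.

\begin{theorem}\label{th:LB}
In both the CONGEST model and the CONGEST clique model, $2$-adjacent triangle listing requires $\Omega(n^{1/2}/\log n)$ rounds, and $3$-adjacent triangle listing requires $\Omega(n/\log n)$ rounds.
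\end{theorem}

\begin{theorem}\label{th:cliques}
Let $p\ge4$ be fixed, and let
\[
\alpha=\frac{2}{(p-1)^2(3p-4)+2}.
\]
In the CONGEST model, $1$-adjacent $K_p$ listing requires $\tOm\big(n^{(1-2/p)(1+\alpha)}\big)$ rounds. For $p=4$ this is $\tOm(n^{19/37})$.
\end{theorem}

The input will be a random subgraph of a fixed \emph{host} graph $\Gamma$ on $V=\{0,\dots,n-1\}$. Hosts with fewer than $n$ nodes are padded with isolated nodes. Put $\delta_v=1+\deg_\Gamma(v)$ in the CONGEST model and $\delta_v=n$ in the CONGEST clique model. The next lemma says that a node pays one bit for each edge that occurs in its output.

\begin{lemma}\label{lem:host}
Fix $p\ge3$. Suppose that the host $\Gamma$ has $\tau\ge1$ cliques of size $p$, and that each edge lies in $o(\tau)$ of them as $n\to\infty$. Suppose that an $R$-round algorithm, $R\ge1$, solves a problem in which a correct output $(T_v)_{v\in V}$ contains only $p$-cliques of the input. Then for large $n$ there are a subgraph $G$ of $\Gamma$ with $\Omega(\tau)$ cliques of size $p$ and a correct output for $G$ such that
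\[
|\Pp(T_v)|=O(R\,\delta_v\log n)\qquad\text{for every node } v.
\]
\end{lemma}
\begin{proof}
Let $G$ contain each edge of $\Gamma$ independently with probability $1/2$. Fix the random bits of the algorithm so that it is correct with probability at least $2/3$ over $G$. The output of $v$ is determined by its incident edges and the messages that it receives. So it has at most $2^{\ell_v}$ possible values, where $\ell_v=O(R\,\delta_v\log n)$. A fixed value $T$ consists of cliques of $G$ with probability at most $2^{-|\Pp(T)|}$. By a union bound, the probability that the output is correct and $|\Pp(T_v)|>\ell_v+2\log_2n$ for some $v$ is at most $1/n$.

The expected number of $p$-cliques in $G$ is $2^{-\binom p2}\tau$. Cliques with no common edge survive independently, so the variance is $o(\tau^2)$. By Chebyshev's inequality, $G$ has at least half of the expected number with probability $1-o(1)$. Some $G$ thus has all the required properties.
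\end{proof}

Fast listing is possible only because $M$ edges can span about $M^{3/2}$ triangles. To prove Theorem~\ref{th:LB} we choose hosts in which an eligible reporter needs a separate edge for every triangle.

\begin{proof}[Proof of Theorem~\ref{th:LB}]
It suffices to treat the CONGEST clique model. Choose a prime $q=\Theta(\sqrt n)$ such that $N=q^2+q+1\le n/3$. The host has three independent sets $X,Y,Z$ of size $N$. The sets $X$ and $Z$ are the points and the lines of the projective plane of order $q$, joined by incidence. Every node of $Y$ is joined to all of $X\cup Z$. There are $N^2(q+1)=\Theta(n^{5/2})$ triangles, and each edge lies in at most $N$ of them. Take $G$ and $(T_v)$ from Lemma~\ref{lem:host}, applied to a $2$-adjacent listing algorithm.

Let $t=\{x,y,z\}$ be a triangle of $G$, with $x\in X$, $y\in Y$ and $z\in Z$. Choose a node $v$ that sees $\{y,z\}$ and outputs $t$. If $v\in t$, charge $t$ to the pair $(v,t\setminus\{v\})$. Otherwise $v$ is a point of the line $z$ other than $x$, and we charge $t$ to $(v,\{x,y\})$. In both cases the pair has the form $(v,e)$ with $e\in\Pp(T_v)$.

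The pair determines $t$. If $e$ avoids the class of $v$, then $t=e\cup\{v\}$. If not, then $e=\{x,y\}$ and $z$ is the unique line through $v$ and $x$. Hence
\[
\Omega(n^{5/2})\le\sum_{v}|\Pp(T_v)|=O(Rn^2\log n),
\]
which is the first bound.

For $3$-adjacent listing, let the host be the complete tripartite graph with classes of size $\lfloor n/3\rfloor$. A node that sees a whole triangle is one of its vertices. Charging $t$ to $(v,t\setminus\{v\})$ gives $Rn^2\log n=\Omega(n^3)$.
\end{proof}

For Theorem~\ref{th:cliques} we need a standard consequence of the Kruskal--Katona theorem (see also~\cite{Alon81}).

\begin{fact}\label{fact:KK}
For fixed $j\ge2$, a graph with $M$ edges has $O(M^{j/2})$ cliques of size $j$.
\end{fact}

The idea of the construction is to give each node $x$ of a class $X$ two kinds of neighbors. Those of the first kind are numerous, but their degrees are too low for them to receive much. Those of the second kind have high degrees, but $x$ has too few of them.

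Put $r=p-2\ge2$ and $N=\lfloor n/p\rfloor$, and define
\[
\pi=N^{-\alpha},\qquad d=\pi N,\qquad \rho=d^{-1/(r+1)},\qquad \Sigma=d^{r+1}\rho^r=d^r/\rho,\qquad R_0=N^{r(1+\alpha)/p}.
\]
Our goal is the bound $\tOm(R_0)$. The constant $\alpha$ is the solution of the equation
\[
\frac{2(1-\alpha)(r^2+r+1)}{(r+1)^2}=1+\frac{r(1+\alpha)}{p}.
\]
This equation is the first of the following relations, and the other two follow from $p\ge4$:
\begin{equation}\label{eq:param}
\Sigma^{2/(r+1)}=NR_0,\qquad \alpha\le\frac1{2p^2},\qquad \rho\ge N^{-4/(3p)}.
\end{equation}

The host has $p$ independent sets: $X$ of size $\lceil d\rceil$, and $Y,W_1,\dots,W_r$ of size $N$. Write $W=W_1\cup\dots\cup W_r$. It contains all the edges between $X$ and $Y$, and all the edges between $W_i$ and $W_j$ for $i\ne j$. Each pair in $X\times W$ is an edge with probability $\rho$, and each pair in $Y\times W$ is an edge with probability $\pi$, all independently.

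For $A\subseteq X$ put $\sigma=\rho$, and for $A\subseteq Y$ put $\sigma=\pi$. A node of $W$ is \emph{exceptional} for $A$ if it has more than $6\sigma|A|+2\log_2n$ neighbors in $A$.

\begin{lemma}\label{lem:random}
With probability $1-o(1)$ the host has the following properties.
\begin{itemize}
\item[(a)] In each $W_i$, every $x\in X$ has $\Theta(\rho N)$ neighbors, every $y\in Y$ has $\Theta(d)$ neighbors, and every pair $(x,y)\in X\times Y$ has $\Theta(\rho d)$ common neighbors.
\item[(b)] Any $r$ distinct nodes of $W$ have $O(1/\rho)$ common neighbors in $X$, and any $r+1$ distinct nodes of $W$ have $O(\log n)$ common neighbors in $X$.
\item[(c)] For every subset $A$ of $X$ or of $Y$, only $O(\sigma^{-1}\log n)$ nodes are exceptional for $A$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from the Chernoff bound. The expectations in (a) are positive powers of $N$, and those in (b) are $\Theta(1/\rho)$ and $\Theta(1)$.

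For (c), put $b=\lceil\sigma^{-1}\log_2n\rceil$. Fix a set $A$ of size $a\ge1$ and a set of $b$ nodes of $W$. If all these $b$ nodes are exceptional for $A$, then the number of edges between the two sets is at least $u=6\sigma ab+2b\log_2n$. This is at least six times its expectation, so by the Chernoff bound it happens with probability at most $2^{-u}\le n^{-6a-2b}$. There are at most $n^{a+b}$ choices for the two sets, and $\sum_{a\ge1}n^{-5a-b}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cliques}]
Fix a host $\Gamma$ with the properties of Lemma~\ref{lem:random}. Neighborhoods refer to $\Gamma$. Every $p$-clique has one vertex in each class, so by (a) there are $\Theta(dN(\rho d)^r)=\Theta(N\Sigma)$ of them. An edge lies in at most $N^r$ of them, which is $o(N\Sigma)$ because $r\alpha<1$. Take $G$ and $(T_v)$ from Lemma~\ref{lem:host}.

Assign each $p$-clique of $G$ to a node that outputs it and sees its vertex in $X$. Some node $v$ is assigned a set $\Cc$ of $\Omega(\Sigma)$ cliques. Put $M=|\Pp(T_v)|$. Call an edge \emph{known} if it is in $\Pp(T_v)$, and a clique known if all its edges are. Since $M=O(R\,\delta_v\log n)$, it suffices to prove that $M=\tOm(\delta_vR_0)$.

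\medskip\noindent\emph{Case 1: $v\in X$.}
Every clique of $\Cc$ contains $v$, since $X$ is independent. Such a clique is determined by its known edge between $Y$ and $W_1$ and by one neighbor of $v$ in each of $W_2,\dots,W_r$. By (a) we get $\Sigma=O(M(\rho N)^{r-1})$, that is, $M=\Omega(\pi^{p-1}\rho N^2)$. By~\eqref{eq:param},
\[
\pi^{p-1}\rho N\ge N^{1+\alpha-1/(2p)-4/(3p)}\ge N^{1-2/p+\alpha}\ge R_0.
\]
Thus $M=\Omega(NR_0)$, and $\delta_v=O(N)$.

\medskip\noindent\emph{Case 2: $v\in W$.}
A clique of $\Cc$ that contains $v$ is determined by the known $r$-clique formed by its vertices outside $X\cup\{v\}$, and by its vertex in $X$. The latter is adjacent to the $r$ vertices of the clique in $W$. By Fact~\ref{fact:KK} and (b), there are $O(M^{r/2}/\rho)$ such cliques.

A clique of $\Cc$ that avoids $v$ is determined by a known $(r+1)$-clique in $Y\cup W$ and by its vertex in $X$. The latter is now adjacent to $r+1$ distinct nodes of $W$, namely $v$ and the $r$ vertices of the clique in $W$. There are $\tO(M^{(r+1)/2})$ such cliques.

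Hence either $M=\Omega(d^2)$ or $M=\tOm(\Sigma^{2/(r+1)})$. Since $\Sigma\le d^{r+1}$, the second bound holds in both cases. By~\eqref{eq:param} it says that $M=\tOm(NR_0)$, and again $\delta_v=O(N)$.

\medskip\noindent\emph{Case 3: $v\in Y$.}
Here $\delta_v=O(d)$ by (a), so we need $M=\tOm(M_0)$, where $M_0=dR_0$. We bound the number of all known $p$-cliques.

Let $A$ be a subset of $X$ or of $Y$, and let $\ww=(w_1,\dots,w_r)\in W_1\times\dots\times W_r$. Write $A[\ww]$ for the set of nodes of $A$ adjacent to all of $w_1,\dots,w_r$. Say that $\ww$ is \emph{typical} for $A$ if no $w_i$ is exceptional for $A\cap\Nn(w_1)\cap\dots\cap\Nn(w_{i-1})$. In that case
\begin{equation}\label{eq:typical}
|A[\ww]|=O(\sigma^r|A|+\log n).
\end{equation}
Let $X_y\subseteq X$ be the set of nodes joined to $y\in Y$ by a known edge, and define $Y_x\subseteq Y$ for $x\in X$ in the same way. Let $J$ be the set of known $(r+1)$-cliques of the form $(y,\ww)$. Then $|J|=O(M^{(r+1)/2})$ and
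\[
|\Cc|\le\sum_{(y,\ww)\in J}|X_y[\ww]|.
\]

Consider first the terms in which $\ww$ is not typical for $X_y$. Such a term is determined by an index $i$ at which $w_i$ is exceptional, by the known $r$-clique obtained by deleting $w_i$, and by $w_i$ itself. By (c) there are $\tO(1/\rho)$ choices for $w_i$, and by (b) the term is $O(1/\rho)$. These terms contribute $\tO(M^{r/2}/\rho^2)$ in total.

By~\eqref{eq:typical}, the other terms contribute $\tO\big(|J|+\rho^r\sum_{(y,\ww)\in J}|X_y|\big)$. Let $Q$ be the set of known $r$-cliques in $W$, so that $|Q|=O(M^{r/2})$. By (c), only $\tO(N^{r-1}/\pi)$ tuples are not typical for a given set $Y_x$. Using~\eqref{eq:typical} and $\sum_x|Y_x|\le M$, we obtain
\begin{align*}
\sum_{(y,\ww)\in J}|X_y|\le\sum_{x\in X}\sum_{\ww\in Q}|Y_x[\ww]|
&\le\sum_{x\in X}\tO\Big(|Q|\big(\pi^r|Y_x|+1\big)+\frac{N^{r-1}}{\pi}|Y_x|\Big)\\
&=\tO\Big(\pi^rM^{p/2}+dM^{r/2}+\frac{N^{r-1}M}{\pi}\Big).
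\end{align*}
Since $\rho^rd=1/\rho\le1/\rho^2$, the estimates add up to
\begin{equation}\label{eq:four}
\Sigma=\tO\Big((\pi\rho)^rM^{p/2}+M^{(r+1)/2}+\frac{M^{r/2}}{\rho^2}+\frac{\rho^rN^{r-1}M}{\pi}\Big).
\end{equation}

We check that each of the four terms is at most $\Sigma$ when $M$ is replaced by $M_0$. Note that $M_0=N^{2(r+1-\alpha)/p}\le N^{2-2/p}$.
\begin{itemize}
\item We have $M_0^{p/2}=\pi N^{r+1}$, so the first term equals $\Sigma$.
\item We have $M_0\le NR_0=\Sigma^{2/(r+1)}$, which bounds the second term.
\item By~\eqref{eq:param}, $r\alpha\le1/8$ and $\rho\ge N^{-1/3}$. So $M_0^{r/2}\le N^{r-1/2}\le d^r\rho=\Sigma\rho^2$, which bounds the third term.
\item Since $p\alpha\le2/p$, we have $M_0\le\pi^pN^2$, which bounds the fourth term.
\end{itemize}
Each term is proportional to a positive power of $M$, so~\eqref{eq:four} forces $M=\tOm(M_0)$. This completes the last case.
\end{proof}

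We finally return to the guarantee of the algorithm of~\cite{IL17}. Let $\mathrm{ex}(n)$ be the maximum number of triangles in an $n$-node graph with no copy of $K_{1,2,2}$, that is, with no $4$-cycle inside the neighborhood of a node. It is known that $\mathrm{ex}(n)$ is $\Omega(n^{2.0002})$~\cite{Goenka26} and $O(n^{5/2}/\sqrt{\log n})$~\cite{CG25}, and to our knowledge no upper bound with an exponent below $5/2$ is known. By the next proposition, an $O(n^{1/2-\varepsilon})$-round algorithm with this guarantee would provide one.

\begin{proposition}\label{prop:wheel}
Consider triangle listing with the requirement that each triangle is output by a node that sees at least one of its edges. If this problem can be solved in $R\ge1$ rounds, in either model, then $\mathrm{ex}(n)=O(Rn^2\log n)$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:host} to a $K_{1,2,2}$-free host with $\mathrm{ex}(n)$ triangles. Each edge lies in at most $n=o(\mathrm{ex}(n))$ of them. Let a triangle $t=\{x,y,z\}$ of $G$ be output by a node $v$ that sees $\{y,z\}$. Charge $t$ to $(v,t\setminus\{v\})$ if $v\in t$, and to $(v,\{x,y\})$ otherwise. In the second case $v,z,x$ is a path inside $\Nn(y)$. As this neighborhood contains no $4$-cycle, $z$ is determined by $v$, $x$ and $y$. Each pair $(v,e)$ with $e\in\Pp(T_v)$ is thus charged at most three times, and there are $O(Rn^2\log n)$ such pairs.
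\end{proof}

\begin{thebibliography}{99}

\bibitem{Alon81}
Noga Alon.
\newblock On the number of subgraphs of prescribed type of graphs with a given number of edges.
\newblock {\em Israel Journal of Mathematics}, 38:116--130, 1981.

\bibitem{BEJ72}
K.~R.~W. Brewer, L.~J. Early, and S.~F. Joyce.
\newblock Selecting several samples from a single population.
\newblock {\em Australian Journal of Statistics}, 14(3):231--239, 1972.

\bibitem{CG25}
A.~Calbet and R.~Goenka.
\newblock The maximum number of triangles in $K_{1,s,t}$-free graphs.
\newblock arXiv preprint, 2025.

\bibitem{CH22}
Keren Censor-Hillel.
\newblock Distributed subgraph finding: Progress and challenges.
\newblock arXiv:2203.06597, 2022.

\bibitem{CCLL21}
Keren Censor-Hillel, Yi-Jun Chang, Fran\c{c}ois Le~Gall, and Dean Leitersdorf.
\newblock Tight distributed listing of cliques.
\newblock In {\em Proceedings of SODA}, 2021. arXiv:2011.07405.

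\bibitem{CHS24}
Yi-Jun Chang, Shang-En Huang, and Hsin-Hao Su.
\newblock Deterministic expander routing: Faster and more versatile.
\newblock In {\em Proceedings of PODC}, 2024. arXiv:2405.03908.

\bibitem{CPZ19}
Yi-Jun Chang, Seth Pettie, and Hengjie Zhang.
\newblock Distributed triangle detection via expander decomposition.
\newblock In {\em Proceedings of SODA}, 2019. arXiv:1807.06624.

\bibitem{CS19}
Yi-Jun Chang and Thatchaphol Saranurak.
\newblock Improved distributed expander decomposition and nearly optimal triangle enumeration.
\newblock In {\em Proceedings of PODC}, 2019. arXiv:1904.08037.

\bibitem{DLP12}
Danny Dolev, Christoph Lenzen, and Shir Peled.
\newblock ``Tri, tri again'': Finding triangles and small subgraphs in a distributed setting.
\newblock In {\em Proceedings of DISC}, 2012. arXiv:1201.6652.

\bibitem{FGKO18}
Orr Fischer, Tzlil Gonen, Fabian Kuhn, and Rotem Oshman.
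\newblock Possibilities and impossibilities for distributed subgraph detection.
\newblock In {\em Proceedings of SPAA}, 2018.

\bibitem{GKS17}
Mohsen Ghaffari, Fabian Kuhn, and Hsin-Hao Su.
\newblock Distributed MST and routing in almost mixing time.
\newblock In {\em Proceedings of PODC}, 2017.

\bibitem{Goenka26}
Ritesh Goenka.
\newblock On the number of triangles in $K_{1,2,2}$-free graphs.
\newblock arXiv:2611.35378, 2026.

\bibitem{HPZZ20}
Dawei Huang, Seth Pettie, Yixiang Zhang, and Zhijun Zhang.
\newblock The communication complexity of set intersection and multiple equality testing.
\newblock In {\em Proceedings of SODA}, 2020. arXiv:1908.11825.

\bibitem{IL17}
Taisuke Izumi and Fran\c{c}ois Le~Gall.
\newblock Triangle finding and listing in CONGEST networks.
\newblock In {\em Proceedings of PODC}, 2017. arXiv:1705.09061.

\bibitem{PRS18}
Gopal Pandurangan, Peter Robinson, and Michele Scquizzato.
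\newblock On the distributed complexity of large-scale graph computations.
\newblock In {\em Proceedings of SPAA}, 2018. arXiv:1602.08481.

\end{thebibliography}

\end{document}
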